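# Sample selection models without the selection propensity score: exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how well a treatment effect can be estimated under nonignorable sample selection when the selection propensity score is unavailable. We use the instrumental variable model of Bia, Huber and Lafférs with a binary treatment and an additively separable outcome. Selection probabilities are at least $e^{-L}$, and the log odds of treatment given covariates and control function lie in $[-\kappa,\kappa]$. Suppose first that there are no covariates, that only $n$ selected units are sampled, and that the outcome has conditional range at most $\sigma$. If the instrument may take $J_n=n^{o(1)}$ values and $\liminf\kappa J_n/\log n>1$, the minimax mean absolute error is $(1+o(1))\,\sigma\kappa L/(2\log^2n)$. If $\kappa J_n/\log n\to\phi<1$, it is $n^{-(1-\phi)/2+o(1)}$. We also obtain exact constants for unbounded outcomes with at most exponential tails, and under partial common support. With covariates and a bounded outcome, the rate $(\log n)^{-2}$ is attained given any learner of the selected-sample conditional distribution with a known polynomial error rate. In the worst case this rate cannot be improved, even if the learner has error $n^{-1/2}$ and the non-selected units are observed.

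## 1 Introduction

Treatment effects must often be estimated from outcomes recorded only for a self-selected group, such as the employed or the respondents to a survey. When selection depends on unobservables that also affect the outcome, the usual remedy is an instrument for selection. One estimates the probability of being selected and uses it as a control function (Ahn and Powell, 1993; Das, Newey and Vella, 2003). Bia, Huber and Lafférs (2024), henceforth BHL, combine this approach with the double machine learning of Chernozhukov et al. (2018).

Two passages in BHL raise the question studied here. A footnote in their Section 3 observes that their estimator is in general doubly robust only if the selection propensity score is correct. Their Section 5 describes an estimator that is run on the selected observations only. The selection indicator is constant in that subsample, so the score must be learned elsewhere. How far can the dependence on this score be reduced? The question also arises whenever non-selected units leave no record, as in payroll data.

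We determine what is achievable with no estimate of the score. We impose the common support conditions of BHL, with constants $L$ and $\kappa$, and the additive separability that they give as a sufficient condition for effect homogeneity. We also bound the outcome's tails by a scale $\sigma$ and an exponent $\gamma\in[0,1]$. The values $\gamma=0,\frac12,1$ correspond to bounded, sub-Gaussian and sub-exponential outcomes. For $n$ selected observations, no covariates and an instrument with at most $J_n=n^{o(1)}$ values, the results are as follows.

| Common support | Instrument values | Minimax mean absolute error |
|---|---|---|
| as in BHL | $\liminf\kappa J_n/\log n>1$ | $(\frac12+o(1))\,\sigma\kappa L\,(\log n)^{\gamma-2}$ |
| as in BHL | $\kappa J_n/\log n\to\phi<1$ | $n^{-(1-\phi)/2+o(1)}$ |
| partial | $J_n\ge2$ | $(\frac12+o(1))\,\sigma L\,(\log n)^{\gamma-1}$ |

With covariates, the rate in the first row is attained given any polynomial-rate learner of the conditional distribution in the selected sample. It remains a lower bound when the non-selected units are observed. In this model, therefore, consistent estimation does not require the selection propensity score. However, no estimator can guarantee a polynomial rate from such a learner alone.

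Each common support condition contributes one factor of $\log n$. Suppose that two effects differing by $a$ explain the same data. Match a control group to a treated group under one explanation, and match back under the other. This shifts the outcome distribution by $a$. Overlap in treatment allows about $\log n/\kappa$ repetitions before the groups become too rare to be seen. The resulting distributions are nested, and the lower bound on the selection probability leaves a total log likelihood ratio of $L$ to divide among them. A distribution that changes so little under a shift must have a long tail, and tails are visible down to probability $1/n$.

Our paper is related to work on debiased estimation with an estimated control function. Dolgikh and Potanin (2025) show that the score of BHL needs a derivative correction to be Neyman orthogonal, and Escanciano and Pérez-Izquierdo (2023) treat generated regressors in general. These methods require a consistent first step. Truncated samples have been analyzed under normality by Bloom and Killingsworth (1985) and under index restrictions by Ichimura and Lee (1991). We impose neither restriction. To our knowledge, no minimax rate was known for the present problem.

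Several ingredients have precedents. Honoré and Hu (2020) derive bounds from the nesting of outcome distributions, using observed selection rates. Tails are a source of identification in D'Haultfoeuille and Maurel (2013), and of insensitivity to bounded confounding in Howard and Pimentel (2021). The closest rate result is that of Ma et al. (2024), who obtain a logarithmic minimax rate for a Gaussian mean under bounded nonignorable missingness. Our error distribution is unknown, and the second logarithm comes from a different mechanism. Iterating matches between groups recalls the identification arguments of Torgovitsky (2015) and D'Haultfoeuille and Février (2015). We use a modulus of continuity as in Donoho and Liu (1991), and treat learners as black boxes as in Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025).

Section 2 states the model and a quantitative identification result. Section 3 constructs a cross-fitted estimator. Sections 4 and 5 give the minimax results for the selected and the full sample, and Section 6 concludes. All proofs are in the appendix.

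## 2 Identification without the selection propensity score

Let $D\in\{0,1\}$ be the treatment, $X$ the covariates and $Z$ the instrument. The outcome $Y=Y(D)$ is observed if $S=1$. The *selected sample* consists of $n$ i.i.d. draws of $(Y,D,X,Z)$ given $S=1$. The *full sample* consists of $n$ i.i.d. draws of $(SY,S,D,X,Z)$.

**Assumption 1 (separable outcome and instrument for selection):**
$$Y(d)=\eta(d,X)+U,\qquad S=I\{V\le\pi(D,X,Z)\},\qquad (U,V)\perp(D,Z)\mid X .$$
Given $X$, the variable $V$ is uniform on $(0,1)$, $U$ has a Lebesgue density, and $Z$ has a density with respect to a fixed $\sigma$-finite Borel measure $\lambda$ on a Euclidean space. The effect $\tau(X)=\eta(1,X)-\eta(0,X)$ satisfies $|\tau(X)|\le B$ for a known $B>0$.

This combines Assumptions 1 and 4 of BHL, in their joint independence form, with separability. The dependence between $U$ and $V$ is unrestricted, and $Z$ may depend on $D$. The targets are $\Delta=E[\tau(X)]$ and $\Delta_{S=1}=E[\tau(X)\mid S=1]$. Without covariates, both equal a number $\tau$. Write $\Pi=\pi(D,X,Z)$ and $p_d(X,\Pi)=\Pr(D=d\mid X,\Pi)$.

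**Assumption 2 (common support):** For constants $L,\kappa>0$, almost surely,

(a) $\Pi\ge e^{-L}$,

(b) $e^{-\kappa}\le p_1(X,\Pi)/p_0(X,\Pi)\le e^{\kappa}$.

This is Assumption 11(b) of BHL, with $L=\log(1/\epsilon)$ and $\kappa=\log((1-\epsilon)/\epsilon)$. We also consider replacing (b) by *partial* common support, under which the two supports of $\Pi$ may differ:

(b′) $E[\min\{p_0(X,\Pi),p_1(X,\Pi)\}\mid X,S=1]\ge\underline p$ for a constant $\underline p\in(0,\frac14]$.

For a distribution $F$ on $\mathbb R$ and $s\ge1$, define the interquantile range
$$w_F(s)=\sup\{y:F[y,\infty)\ge e^{-s}\}-\inf\{y:F(-\infty,y]\ge e^{-s}\}.$$
It is nonnegative and nondecreasing in $s$.

**Assumption 3 (tails):** For constants $\sigma>0$ and $\gamma\in[0,1]$, the law $F$ of $Y$ given $(D,X,Z,S=1)$ almost surely satisfies $w_F(s)\le\sigma s^\gamma$ for all $s\ge1$.

Some restriction on effect heterogeneity is unavoidable. Take no covariates, $Z\in\{1,2\}$, $Y(0)=\xi$ and $Y(1)=V+\xi$, with independent bounded noise $\xi$. Let the selected population put mass $(\frac13,\frac16)$ on the two control cells and $(\frac14,\frac14)$ on the two treated cells. Let $\pi(1,\cdot)=(\frac14,\frac34)$. The choices $\pi(0,\cdot)=(\frac14,\frac34)$ and $\pi(0,\cdot)=(\frac34,\frac14)$ both satisfy common support and give the same selected law. Yet $E[Y(1)-Y(0)\mid S=1]$ equals $11/48$ under the first and $13/48$ under the second.

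We next define a distance between laws $Q$ of $(Y,D,Z)$. Call $c=(d,z)$ a *cell*, and let $dc$ be the product of counting measure and $\lambda$. Let $Q(c,A)$ be the density of $(D,Z)$ at $c$ times $\Pr(Y\in A\mid c)$. With $\mathcal A$ consisting of $\mathbb R$ and all closed half-lines, set
$$\rho(Q,Q')^2=\int\sup_{A\in\mathcal A}\Big(\sqrt{Q(c,A)}-\sqrt{Q'(c,A)}\Big)^2dc .$$
By the Cauchy–Schwarz inequality, this metric is at most the Hellinger distance $h(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$.

**Theorem 1.** *Let $P$ and $P'$ be models without covariates, with effects $\tau,\tau'$ and selected laws $Q,Q'$. Let $P$ satisfy Assumptions 1, 2(a) and 3, and let $P'$ satisfy Assumption 1. Suppose $\rho(Q,Q')\le\delta$, and put $\ell=\log(1/\delta^2)$. The following hold uniformly in $P,P'$ as $\delta\downarrow0$.*

*(a) If both models satisfy 2(b), then $|\tau-\tau'|\le(1+o(1))\,\sigma\kappa L\,\ell^{\gamma-2}$.*

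*(b) If both satisfy 2(b) and $Z\in\{1,\dots,J\}$, then $|\tau-\tau'|\le C\sigma J^{3/2}e^{\kappa J/2}\delta$ whenever this bound is at most $\sigma$. The constant $C$ depends only on $\kappa$.*

*(c) If $P'$ satisfies 2(b′), then $|\tau-\tau'|\le(1+o(1))\,\sigma L\,\ell^{\gamma-1}$.*

*(d) If both satisfy 2(b), and Assumption 3 is replaced by a fixed bound on $E[Y^2\mid D,Z,S=1]$, then $|\tau-\tau'|=O(1/\ell)$.*

Applying the theorem given $X=x$ and letting $\delta\to0$ shows that the selected law identifies $\tau(x)$, and hence $\Delta_{S=1}$. Under partial common support this requires $\gamma<1$. Part (d) covers the second moment condition of BHL.

## 3 Estimation with K-fold cross-fitting

Let $Q_x$ be the law of $(Y,D,Z)$ given $X=x$ and $S=1$. It is the only nuisance parameter we use. Split the sample into a fixed number $K\ge2$ of folds, and let $\hat Q^k_x$ be an estimate of $Q_x$ computed outside fold $k$.

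**Assumption 4 (quality of the plug-in estimate):** For a known sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$, we have $E[\rho(\hat Q^k_X,Q_X)^2]\le\delta_n^2$ for each $k$. The expectation is over the training data and an independent $X$ from the selected population.

Any conditional density estimator with mean squared Hellinger error at most $\delta_n^2$ qualifies. Put $\ell_n=\log(1/\delta_n^2)$.

Fix a countable set $\mathcal C$ that is dense, for the distance $\rho(Q,Q')+|\tau-\tau'|$, among the covariate-free models satisfying Assumptions 1 and 2(b). Such a set exists because $\rho\le h$ and all these laws have densities with respect to one $\sigma$-finite Borel measure. Under partial common support, use 2(b′) in place of 2(b).

**Algorithm 1: Estimation without the selection propensity score**

1. For each fold $k$, compute $\hat Q^k$ from the other folds. Set $\bar\delta=\delta_n\ell_n^2$.
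2. Let $\hat T^k(x)=\{\tau':P'\in\mathcal C,\ \rho(Q',\hat Q^k_x)<\bar\delta\}$.
3. Let $\hat\tau^k(x)=\frac12(\inf\hat T^k(x)+\sup\hat T^k(x))$, or $0$ if the set is empty.
4. Evaluate $\hat\tau^k$ at the covariates in fold $k$. Let $\hat\Delta_{S=1}$ be the average over all selected observations. In the full sample, let $\hat\Delta$ be the average over all observations.

The algorithm does not use $\sigma$, $\gamma$ or $L$. Its purpose is to establish attainability, and we make no claim about its computational cost.

**Theorem 2.** *Uniformly over models satisfying Assumptions 1–4,*
$$E\big|\hat\Delta_{S=1}-\Delta_{S=1}\big|\le\big(\tfrac12+o(1)\big)\,\sigma\kappa L\,\ell_n^{\gamma-2}.$$
*In the full sample, the same bound also holds for $E|\hat\Delta-\Delta|$. With 2(b′) in place of 2(b), the bound is $(\frac12+o(1))\,\sigma L\,\ell_n^{\gamma-1}$.*

The polynomial rate of the learner affects only the constant. The bound for an $n^{-1/4}$ learner is at most four times the bound for an $n^{-1/2}$ learner.

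## 4 Minimax risk in the selected sample

Consider the models without covariates that satisfy Assumptions 1–3 and have $Z\in\{1,\dots,J_n\}$, where $2\le J_n=n^{o(1)}$. No lower bound is placed on the cell probabilities. Define
$$R_n=\inf_{\hat\tau}\sup_P E_P|\hat\tau-\tau|,$$
where the infimum is over all estimators based on the selected sample.

**Theorem 3.**

*(a) If $\liminf\kappa J_n/\log n>1$, then $R_n=(\frac12+o(1))\,\sigma\kappa L\,(\log n)^{\gamma-2}$.*

*(b) If $\kappa J_n/\log n\to\phi\in[0,1)$, then $R_n=n^{-(1-\phi)/2+o(1)}$.*

*(c) If 2(b) is replaced by 2(b′) and $B\ge\sigma L/2$, then $R_n=(\frac12+o(1))\,\sigma L\,(\log n)^{\gamma-1}$.*

*(d) In case (a), if Assumption 3 is replaced by a fixed positive bound on $E[Y^2\mid D,Z,S=1]$, then $R_n$ is of exact order $1/\log n$.*

The upper bounds are attained by steps 2 and 3 of Algorithm 1, applied to the empirical distribution with $\bar\delta=5\sqrt{J_n\log n/n}$. No learner is assumed. In the least favorable models, the selection probability is monotone in the instrument.

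Parts (a) and (b) locate a transition at $\log n/\kappa$ instrument values. With a fixed number of values, the selected sample gives a nearly parametric rate. Part (c) shows that this depends on full common support. Under partial support the rate is logarithmic even with a binary instrument, and at exponential tails there is no uniformly consistent estimator.

## 5 Minimax rate in the full sample

One might expect the slow rate to disappear once the non-selected units are observed and the outcome side of the model is learned accurately. The next result shows that it does not when $\pi$ may depend on the covariates in an arbitrary way.

**Theorem 4.** *For each large $n$ there is a law $Q^*$, with an instrument taking $O(\log n)$ values, for which the following holds. Let $\mathcal P_n$ consist of the models with $X\in[0,1]$ that satisfy Assumptions 1–3 and $\rho(Q_x,Q^*)\le n^{-1/2}$ for all $x$. Let $\Psi$ be either $\Delta$ or $\Delta_{S=1}$. Then*
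$$\inf_{\hat\Psi}\sup_{P\in\mathcal P_n}E_P|\hat\Psi-\Psi|\ \ge\ (1-o(1))\,\frac{\tanh(L/2)}{6e^{L}}\;\sigma\kappa\,(\log n)^{\gamma-2},$$
*where the infimum is over all estimators that use the full sample and $Q^*$.*

Theorem 2 with $\hat Q^k_x=Q^*$ gives an upper bound of the same order. The minimax rate over $\mathcal P_n$ is therefore exactly $(\log n)^{\gamma-2}$. The two constants do not match.

## 6 Conclusion

With a separable outcome and the common support conditions of BHL, treatment effects can be estimated consistently without the selection propensity score. For bounded outcomes, the best rate that a polynomial-rate learner of the selected law can guarantee is $(\log n)^{-2}$. Without covariates, we found the exact constant and the number of instrument values below which polynomial rates return. We have not determined the risk at the boundary $\kappa J_n\sim\log n$ or the exact constant in the full sample, and we have not given an efficient implementation of Algorithm 1.

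# Appendix

## A Proofs of theorems

### A.1 Proof of Theorem 1

Let $q(c)$ be the density of the cell given $S=1$, and $F_c$ the law of $Y$ in that cell given $S=1$. Write $F\oplus b$ for $F$ shifted by $b$. Let $H_v$ be the law of $\eta(0)+U$ given $V\le v$. Assumption 1 gives
$$F_{(d,z)}=H_{\pi(d,z)}\oplus d\tau,\qquad H_v\le\frac{v'}{v}H_{v'}\quad\text{for }v\le v'.\tag{A.1}$$
Primes on $q$, $F$ and $\pi$ refer to $P'$, and $a=\tau-\tau'$.

For laws on $\mathbb R$, let $\rho_0(F,G)=\sup_{A\in\mathcal A}|\sqrt{F(A)}-\sqrt{G(A)}|$. This metric is invariant under common shifts. Put $\bar q=\max(q,q')$, and where $\bar q>0$ define
$$r(c)=\bar q(c)^{-1/2}\sup_{A\in\mathcal A}\Big|\sqrt{Q(c,A)}-\sqrt{Q'(c,A)}\Big|.$$
Then $\int r^2\bar q\,dc\le\delta^2$. If $r(c)<1$, then
$$\bar q(c)\le\frac{\min(q(c),q'(c))}{(1-r(c))^{2}},\qquad \rho_0(F_c,F_c')\le2r(c).\tag{A.2}$$
The first inequality follows by taking $A=\mathbb R$. For the second, suppose $q\ge q'$, the other case being symmetric. Then
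$$|\sqrt{F_c}-\sqrt{F'_c}|\le|\sqrt{F_c}-\sqrt{q'/q}\sqrt{F'_c}|+(1-\sqrt{q'/q}),$$
and each term is at most $r(c)$.

The first lemma turns approximate shifts of nested distributions into a long tail.

**Lemma A.1.** *Let $g\ge0$ and $\varepsilon>0$. Suppose that $F_1\le e^gF_2$ and that $\rho_0(F_i,G\oplus b_i)\le\frac\varepsilon4e^{-s/2}$ for $i=1,2$. Then, for $1\le s'\le s$,*
$$w_G(s)-w_G(s')\ge|b_1-b_2|\Big\lfloor\frac{s-s'}{g+\varepsilon}\Big\rfloor .$$

*Proof.* Suppose $b=b_1-b_2>0$, and let $\bar G(y)=G[y,\infty)$. Evaluating the hypotheses on $[y+b_1,\infty)$ gives
$$\sqrt{\bar G(y+b)}\ge e^{-g/2}\sqrt{\bar G(y)}-\tfrac\varepsilon2e^{-s/2}.$$
If $\bar G(y)\ge e^{-t}$ and $t'=t+g+\varepsilon\le s$, the right side is at least $e^{-t'/2}(e^{\varepsilon/2}-\varepsilon/2)\ge e^{-t'/2}$. So raising the level from $t$ to $t'$ raises the upper quantile in the definition of $w_G$ by at least $b$. Iterate from $t=s'$, and note that the lower quantile does not increase. If $b<0$, use left half-lines and the lower quantile. ∎

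The second lemma produces many such shifts.

**Lemma A.2.** *Let both models satisfy Assumptions 1 and 2(b). For an integer $m\ge1$, put*
$$K_0=1+e^\kappa,\qquad \bar r_j=4\sqrt{11K_0}\;m^{3/2}e^{\kappa|j|}\delta .$$
*If $\bar r_m\le\frac12$, there are control cells $c_{2j}$, $|j|\le m$, outside any given $q$-null set, such that $G=F_{c_0}$ satisfies*
$$\rho_0(F_{c_{2j}},G\oplus ja)\le\bar r_j .$$

*Proof.* Let $\nu_d$ be the image of $q(d,z)\lambda(dz)$ under $\pi(d,\cdot)$. Since $\Pr(S=1\mid D,\Pi)=\Pi$, Assumption 2(b) gives $\nu_d\le e^\kappa\nu_{1-d}$.

A *$P$-step* from $c=(d,z)$ draws a new cell from the law under $P$ of $(D,Z)$ given $D=1-d$, $\Pi=\pi(c)$ and $S=1$. The two cells have the same value of $\pi$. If $c$ has sub-probability density at most $Mq$ on arm $d$, then $\pi(c)$ has law at most $M\nu_d\le Me^\kappa\nu_{1-d}$. Hence the new cell has density at most $Me^\kappa q$. Define $P'$-steps in the same way, with $q'$ and $\pi'$.

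Draw $c_0$ from $q$ conditioned on $D=0$. Its density is at most $K_0q$. Generate $c_1,\dots,c_{2m}$ by alternating steps, starting with a $P$-step. Generate $c_{-1},\dots,c_{-2m}$ from $c_0$ by alternating steps, starting with a $P'$-step. Stop a path at $c_i$ if
$$r(c_i)>r_i:=\sqrt{11K_0m}\;e^{\kappa|i|/2}\delta .$$
The hypothesis gives $r_i\le1/(8m)$ for $|i|\le2m$.

At a cell where the path is not stopped, (A.2) bounds $\bar q$ by $(1-\frac1{8m})^{-2}\min(q,q')$. By induction, the density of $c_i$ on the event that it is reached is at most
$$K_0e^{\kappa|i|}\big(1-\tfrac1{8m}\big)^{-2|i|}\bar q\le2K_0e^{\kappa|i|}\bar q .$$
By Markov's inequality, the probability of stopping at $c_i$ is at most $2K_0e^{\kappa|i|}\delta^2/r_i^2=2/(11m)$. The sum over the $4m+1$ indices is less than one. With positive probability, therefore, neither path is stopped. On that event the cells almost surely avoid any given $q$-null or $q'$-null set. Fix such a realization.

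By (A.1), $F_{c_{2j+1}}=F_{c_{2j}}\oplus\tau$ and $F'_{c_{2j+1}}=F'_{c_{2j+2}}\oplus\tau'$. By (A.2),
$$\rho_0(F_{c_{2j+2}},F_{c_{2j}}\oplus a)\le2r_{2j+1}+2r_{2j+2}.$$
Summing along the path gives $\rho_0(F_{c_{2j}},G\oplus ja)\le4|j|r_{2|j|}\le\bar r_j$. ∎

**Part (a).** Put $R=\sigma\ell^\gamma$. We may assume $|a|\ge\kappa LR/\ell^2$, since otherwise there is nothing to prove. Take
$$\varepsilon=\ell^{-2},\qquad m=\Big\lfloor\frac{\ell-\ell^{7/8}}{2\kappa}\Big\rfloor,$$
and define $s_j$ by $\bar r_j=\frac\varepsilon4e^{-s_j/2}$. Then $s_j=\ell-2\kappa|j|-O(\log\ell)$, with a remainder that does not depend on $j$. For large $\ell$ we have $\frac12\ell^{7/8}\le s_j\le\ell$ for all $|j|\le m$, so Lemma A.2 applies. Write $w=w_G$. By Assumption 3, $0\le w\le R$ on $[1,\ell]$.

Sort the $2m+1$ indices by increasing $\pi(c_{2j})$, breaking ties arbitrarily. For each index $j$ but the last, let $j^+$ be its successor and put
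$$g_j=\log\pi(c_{2j^+})-\log\pi(c_{2j})\ge0 .$$
Assumption 2(a) gives $\sum_jg_j\le L$, and (A.1) gives $F_{c_{2j}}\le e^{g_j}F_{c_{2j^+}}$. By Lemma A.1,
$$w(s)-w(s')\ge|a|\,|j-j^+|\Big\lfloor\frac{s-s'}{g_j+\varepsilon}\Big\rfloor\qquad\text{for }1\le s'\le s\le\min(s_j,s_{j^+}).\tag{A.3}$$

Call $j$ *regular* if $g_j\le\ell^{-1/2}$. At most $L\sqrt\ell+1$ indices are not regular, so the number of regular indices is $N=(1+o(1))\ell/\kappa$.

For regular $j$, apply (A.3) with $s'=1$ and $s=\frac12\ell^{7/8}$. The floor is at least a constant times $\ell^{11/8}$, and $R/|a|\le\ell^2/(\kappa L)$. Hence $|j-j^+|=O(\ell^{5/8})$, and so $s_{j^+}\ge s_j-\ell^{3/4}$ for large $\ell$.

We may therefore apply (A.3) again with $s=s_j-\ell^{3/4}$ and $s'=s-2\kappa\ge1$:
$$w(s)-w(s')\ge|a|\Big(\frac{2\kappa}{g_j+\varepsilon}-1\Big).$$
The intervals $(s',s]$ lie in $[1,\ell]$ and are disjoint for different values of $|j|$. Each occurs at most twice. Summing over regular $j$ and using the Cauchy–Schwarz inequality,
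$$2R\ge|a|\Big(\frac{2\kappa N^2}{L+N\varepsilon}-N\Big)=(1+o(1))\,|a|\,\frac{2\ell^2}{\kappa L}.$$
This proves (a).

**Part (b).** Take $m=\lceil J/2\rceil$ and $\varepsilon=4e\,\bar r_m$. For a suitable $C$ depending only on $\kappa$, we have $4\varepsilon\le CJ^{3/2}e^{\kappa J/2}\delta\le1$. So Lemma A.2 applies, and two of its $2m+1>J$ control cells coincide. Lemma A.1 with $g=0$, $s'=1$ and $s=2$ gives $|a|\lfloor1/\varepsilon\rfloor\le w_G(2)\le2\sigma$. Hence $|a|\le4\sigma\varepsilon$.

**Part (c).** Define $\nu_0',\nu_1'$ for $P'$ as in Lemma A.2. By 2(b′), the measure $\min(\nu_0',\nu_1')$ has mass at least $\underline p$. Draw $v$ from its normalization. For $d=0,1$, draw $c_d$ from the law of the cell under $P'$ given $D=d$, $\Pi=v$ and $S=1$.

Each cell has density at most $q'/\underline p$ on its arm, so $E[r(c_0)^2+r(c_1)^2]\le\delta^2/\underline p$. With positive probability, both $r(c_d)\le2\delta/\sqrt{\underline p}$. Fix such a realization outside the null sets.

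Let $G=F_{c_0}=H_{\pi(c_0)}$. Since $F'_{c_1}=F'_{c_0}\oplus\tau'$, (A.1) and (A.2) give
$$\rho_0\big(H_{\pi(c_1)},G\oplus(-a)\big)\le8\delta/\sqrt{\underline p}.$$
One of $H_{\pi(c_0)}$ and $H_{\pi(c_1)}$ is at most $e^L$ times the other. Apply Lemma A.1 with $g=L$, $\varepsilon=1/\ell$, $s'=1$ and $s=2\log(\varepsilon\sqrt{\underline p}/(32\delta))=\ell-O(\log\ell)$. This gives $(1+o(1))|a|\ell/L\le\sigma\ell^\gamma$.

**Part (d).** Take $m=\lfloor\ell/(4\kappa)\rfloor$, so that $\bar r_m\to0$. Apply Lemma A.1 to $F_{c_0}$ and $F_{c_{2m}}$, in the appropriate order, with $g=L$, $\varepsilon=1$, $s'=1$ and $s=L+2$. This gives $m|a|\le w_G(L+2)$, which is bounded by Chebyshev's inequality. ∎

### A.2 Proof of Theorem 2

Let $\Omega$ be the relevant bound of Theorem 1 at $\delta=2\bar\delta$. Suppose $\rho(\hat Q^k_x,Q_x)<\bar\delta$. Every element of $\hat T^k(x)$ is then within $\Omega$ of $\tau(x)$. Since $\mathcal C$ is dense, $\tau(x)$ lies in the closure of $\hat T^k(x)$. So the infimum of this set lies in $[\tau(x)-\Omega,\tau(x)]$ and its supremum in $[\tau(x),\tau(x)+\Omega]$. Therefore, for almost all $x$,
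$$|\hat\tau^k(x)-\tau(x)|\le\tfrac12\Omega+2B\,I\{\rho(\hat Q^k_x,Q_x)\ge\bar\delta\}.\tag{A.4}$$

By Markov's inequality and Assumption 4, the indicator has mean at most $\ell_n^{-4}$ for a held-out selected observation. Since $\Pr(S=1\mid X)\ge e^{-L}$, its mean is at most $e^L\ell_n^{-4}$ for a held-out observation from the total population. In the full sample, at least $ne^{-L}/2$ observations are selected, except with exponentially small probability.

Average (A.4) over the relevant observations. The corresponding average of the true $\tau(X_i)$ has mean absolute error $O(n^{-1/2})$. The total error is thus at most $\frac12\Omega+O(\ell_n^{-4}+n^{-1/2})$. Finally, $\log(1/(2\bar\delta)^2)=(1+o(1))\ell_n$ and $\ell_n\le\log n$, which gives the stated bounds. ∎

### A.3 Proof of Theorem 3

**Upper bounds.** Let $\hat Q$ be the empirical law. For a binomial proportion $\hat p$ with mean $p$,
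$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>t\big)\le2e^{-nt^2}.$$
This follows from Chernoff's bound, because the Kullback–Leibler divergence dominates $h^2$.

For each cell and each direction of half-lines, choose $n+1$ nested sets from $\emptyset$ to $\mathbb R$ whose probabilities $Q(c,\cdot)$ increase in steps of at most $1/n$. This is possible because $F_c$ is continuous. Apply the inequality to all these sets with $t^2=4\log n/n$, and use monotonicity between consecutive sets. With probability $1-O(n^{-2})$,
$$\rho(\hat Q,Q)^2\le2J_n(t+n^{-1/2})^2\le18J_n\log n/n<\bar\delta^2 .$$
Now use (A.4) and the four parts of Theorem 1. Here $\log(1/(2\bar\delta)^2)=(1+o(1))\log n$, since $J_n=n^{o(1)}$. This gives all four upper bounds.

**A family of error distributions.** Put
$$M=\log n+\log\log n,\qquad\sigma_0=\sigma/\log n,\qquad\beta=(\sigma-\sigma_0)M^{\gamma-1}.$$
Take $g>0$ and probabilities $1=\pi_0>\pi_1>\dots>\pi_J\ge e^{-L}$ with $\pi_i\le e^{-g}\pi_{i-1}$. We call $i$ the *level*.

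Let $W$, $V'$ and $\xi$ be independent. Here $W$ is standard exponential, $V'$ is uniform on $(0,1)$, and $\xi$ has density $30t^2(1-t)^2$ on $[0,1]$. Set
$$U=\beta\min(W,M)+\sigma_0\xi .$$
The events $A_i=\{W\ge gi,\ V'\le\pi_ie^{gi}\}$ decrease in $i$ and have probabilities $\pi_i$. On $A_i\setminus A_{i+1}$, draw $V$ uniformly from $(\pi_{i+1},\pi_i]$, with $A_{J+1}=\emptyset$ and $\pi_{J+1}=0$. Then $V$ is uniform and $A_i=\{V\le\pi_i\}$.

Given $V\le\pi_i$, the error $U$ is distributed as
$$\beta\min(gi+W,M)+\sigma_0\xi.\tag{A.5}$$
This law does not depend on the choice of the $\pi_i$. It satisfies Assumption 3, because
$$w(s)\le\beta\min(s,M)+\sigma_0\le\beta M^{1-\gamma}s^\gamma+\sigma_0\le\sigma s^\gamma .$$
Since $gi\le L$, removing the truncation at $M$ changes (A.5) by at most $e^{L-M}=o(1/n)$ in total variation (TV).

To complete a model, we specify the selected cell probabilities $q(c)$ and the level of each cell. We then draw $(D,Z)$ with probabilities proportional to $q(c)/\pi(c)$, independently of $(U,V)$.

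**Two models with nearly the same selected law.** Let $J\ge2$. In the selected population, let $T$ be an integer with $\Pr(T=t)\propto e^{-\kappa|t-J|}$. Write $[u]_b^{b'}$ for the point of $[b,b']$ nearest to $u$. Define $q$ as the law of
$$D=I\{T\text{ even}\},\qquad Z=\big[\lceil T/2\rceil\big]_1^J .$$
The two models $P_0$ and $P_1$ have levels and outcomes
$$i_0(d,z)=z,\quad Y(d)=U;\qquad\qquad i_1(d,z)=[z+d]_2^J,\quad Y(d)=U-\beta gd .$$
Their effects are $0$ and $-\beta g$.

Both satisfy Assumption 2(b). Under $P_0$, each level is a union of pairs $\{2t-1,2t\}$ of values of $T$. Under $P_1$, it is a union of pairs $\{2t,2t+1\}$. Each pair contains one treated and one control value, and their probabilities have ratio $e^{\pm\kappa}$.

Let $Q_0,Q_1$ be the selected laws, and $\tilde Q_0,\tilde Q_1$ their versions without truncation. Under both untruncated laws,
$$Y=\beta gZ+\beta W+\sigma_0\xi$$
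in distribution in every cell except $(0,1)$ and $(1,J)$. In these two cells the laws differ by a shift of size $\beta g$. The cells have total probability at most $\Pr(T\le1)+\Pr(T\ge2J)\le2e^{-\kappa(J-1)}$.

The square root of the density of $\xi$ is absolutely continuous, and its derivative has squared $L^2$ norm $10$. Adding the independent term $\beta W$ does not increase Hellinger distance. Hence
$$\mathrm{TV}(\tilde Q_0,\tilde Q_1)\le2e^{-\kappa(J-1)},\qquad h^2(\tilde Q_0,\tilde Q_1)\le20\,e^{-\kappa(J-1)}(\beta g/\sigma_0)^2.\tag{A.6}$$

We use the two-point bound: for data laws $\mathbb P_0,\mathbb P_1$ with targets $\Psi_0,\Psi_1$, every estimator satisfies
$$\max_{j}E_j|\hat\Psi-\Psi_j|\ge\tfrac12|\Psi_0-\Psi_1|\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{A.7}$$
It follows by integrating the triangle inequality against $\min(d\mathbb P_0,d\mathbb P_1)$.

**Lower bound (a).** Take $J=\lceil M/\kappa\rceil$, which is at most $J_n$ for large $n$. Take $g=L/J$ and $\pi_i=e^{-gi}$. By (A.6) and the truncation bound, $\mathrm{TV}(Q_0,Q_1)=o(1/n)$. Then (A.7) gives
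$$R_n\ge(1-o(1))\,\beta g/2=\big(\tfrac12-o(1)\big)\,\sigma\kappa L(\log n)^{\gamma-2}.$$

**Lower bound (b).** Take $J=J_n$, $g=e^{\kappa J/2}n^{-1/2}(\log n)^{-2}$ and $\pi_i=e^{-gi}$. Then $gJ\le L$ for large $n$. Since $\beta/\sigma_0\le\log n$, (A.6) gives $nh^2(\tilde Q_0,\tilde Q_1)\to0$. The TV distance between $n$-fold products is at most $\sqrt n\,h$, so $\mathrm{TV}(Q_0^n,Q_1^n)\to0$. Hence $R_n\ge(1-o(1))\beta g/2=n^{-(1-\phi)/2+o(1)}$.

**Lower bound (c).** Use the levels $0,1,2$, with $g=L/2$ and $\pi_i=e^{-gi}$. Label the instrument values $z\in\{0,1\}$ and give each of the four cells selected probability $\frac14$. Compare the two models
$$i=z+1-d,\quad Y(d)=U-\beta g(1-d);\qquad\qquad i=z+d,\quad Y(d)=U-\beta gd .$$
In both, level 1 contains one cell of each arm, so 2(b′) holds with $\underline p=\frac14$. Their untruncated selected laws coincide, and their effects are $\pm\beta L/2$. By (A.7), $R_n\ge(1-o(1))\beta L/2$.

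**Lower bound (d).** Use the models of (a) with $\gamma=1$. In each selected cell, $|Y|$ is stochastically bounded by $\sigma(2L+1+W)$. The moment bound therefore holds for a sufficiently small fixed $\sigma$. ∎

### A.4 Proof of Theorem 4

Use the construction of Section A.3 with $J=\lceil M/\kappa\rceil$ and $g=\tanh(L/2)/J$. As before, $\mathrm{TV}(Q_0,Q_1)=o(1/n)$. Put $Q^*=Q_0$. Since $\rho^2\le h^2\le2\,\mathrm{TV}$, both $Q_0$ and $Q_1$ are within $n^{-1/2}$ of $Q^*$ for large $n$.

**Hidden types.** Each covariate value has a type $t\in\{1,2\}$. Type $t$ has share $\alpha_t=t/3$ of the selected population and uses the selection probabilities
$$1/\pi_i=1+\theta_t\,i/J,\qquad\theta_t=(e^L-1)/t .$$
These are admissible, since $\pi_J\ge e^{-L}$ and
$$\log\frac{\pi_{i-1}}{\pi_i}\ge\frac{\theta_t}{J(1+\theta_t)}\ge g .$$
The product $\alpha_t\theta_t=(e^L-1)/3=:\theta$ is the same for both types.

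Divide $[0,1]$ into $n^3$ equal bins and regard each bin as a circle. Independently across bins, assign type 1 to a uniformly random arc covering one third of the bin, and type 2 to the rest.

Under hypothesis $t^*\in\{1,2\}$, covariate values of type $t^*$ follow $P_1$ and the others follow $P_0$, each with the probabilities $\pi_i$ of their type. Let $(X,D,Z)$ have density proportional to $q(c)/\pi(c,x)$, so that $X$ is uniform given $S=1$. By (A.5), $Q_x$ equals $Q_0$ or $Q_1$ for every $x$. All these models belong to $\mathcal P_n$ for large $n$.

The normalizing constant of the density is
$$N=1+\frac\theta J\sum_cq(c)\,\big(i_0(c)+i_1(c)\big)\le e^L .$$
It depends neither on the arcs nor on $t^*$. Moreover, each bin has population probability $n^{-3}$.

**The targets differ.** For every choice of arcs,
$$\Delta_{S=1}=-\beta g\,\alpha_{t^*},\qquad\Delta=-\frac{\beta g}{N}\Big(\alpha_{t^*}+\frac\theta J\sum_cq(c)\,i_1(c)\Big).$$
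Each target thus differs between the two hypotheses by at least $\beta ge^{-L}/3$.

**The data do not.** Let $\bar P_{t^*}$ be the law of one full-sample observation, averaged over the arcs. Under this law, $X$ is uniform and independent of the other variables. Its non-selected part gives cell $c$ the probability
$$\frac{\theta\,q(c)\,(i_0(c)+i_1(c))}{JN}$$
under both hypotheses. Its selected part is $(\alpha_{t^*}Q_1+(1-\alpha_{t^*})Q_0)/N$. Hence $\mathrm{TV}(\bar P_1,\bar P_2)\le\mathrm{TV}(Q_0,Q_1)=o(1/n)$.

On the event that the $n$ observations fall in distinct bins, they depend on independent arcs. The mixture of their joint density over the arcs then equals the density of $\bar P_{t^*}^{\,n}$. This event has probability at least $1-1/n$. The two mixtures are therefore at TV distance $o(1)$.

The worst-case risk is at least the risk under either mixture. Applying (A.7) to the mixtures gives the lower bound
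$$(1-o(1))\frac{\beta g}{6e^{L}}=(1-o(1))\,\frac{\tanh(L/2)}{6e^L}\,\sigma\kappa\,(\log n)^{\gamma-2}.\qquad∎$$
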